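# On the Asymptotic Normality and Efficiency of Bayesian Semiparametric IRT-type and Mixed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the posterior distribution of the fixed effects in mixed models whose random effects distribution has a Dirichlet process or Polya tree prior. Covariates are bounded and independent of the random effects. Limits are in probability under the joint law of parameters and observations, so a set of parameters of vanishing prior probability is exempt. We treat all smooth models with finitely many response patterns, and the Poisson random intercept model with the usual normally centered priors. The posterior concentrates at the parametric rate exactly where the fixed effects are identified and their efficient information is nonsingular. There it is asymptotically normal, its median is semiparametrically efficient, and equal-tailed credible intervals have nominal coverage. No sufficient statistic, least favorable submodel or contraction rate is needed. For counts, the condition reduces to a rank condition on the design. For the binary Rasch model with one person-level covariate, it holds if and only if the laws of the fixed parts of two items' linear predictors overlap. The results rest on a second-order analogue of Doob's theorem: under a prior that is smooth in finitely many coordinates at a time, the existence of an efficient estimator forces the posterior to be efficient.

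**Keywords:** Bayesian identification, Bernstein–von Mises theorem, generalized linear mixed model, Rasch model, Rasch Poisson Count model, Dirichlet process, Polya tree

## 1 Introduction

In a Rasch-type model, the responses of a subject to $n$ probes are independent given an ability $\theta$. If the abilities are drawn from an unknown distribution $G$ and covariates are allowed, one obtains a semiparametric generalized linear mixed model (GLMM). Its fixed effects $\beta$ comprise the difficulties and the regression coefficients. Such models are commonly fitted with a Dirichlet process (DP) or Polya tree (PT) prior on $G$ (Walker and Mallick, 1997; Kleinman and Ibrahim, 1998; Paganin et al., 2023).

San Martín, Jara, Rolin and Mouchart (2008, 2011) asked whether these models have empirical content. They established identification with finitely many probes for Poisson counts, and with infinitely many for binary responses. They deduced consistency under the joint law of parameters and observations, and called for a study of the whole GLMM class.

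Consistency, however, does not justify the intervals that these analyses report. That requires a Bernstein–von Mises theorem. Without covariates, the difficulties of a Rasch model can be estimated by conditioning on the total score (Andersen, 1970; Lindsay et al., 1991). Conditioning removes the effects of person-level covariates, and it is unavailable for links such as the probit. One must then deal with $G$ itself, which is either unidentified or the solution of a severely ill-posed problem.

The general semiparametric Bernstein–von Mises theorems (Castillo, 2012; Bickel and Kleijn, 2012; Castillo and Rousseau, 2015) hold at a fixed parameter value. They require a contraction rate for the nuisance parameter and quantitative control of a least favorable direction. For mixtures, efficiency has been proved in a few models of special structure, notably frailty and errors-in-variables models: see van der Vaart (1996) for maximum likelihood and Franssen et al. (2024) for the posterior. We know of no corresponding theorem for a general class of GLMMs. Some hypothesis is necessary, since item parameters can be unidentified (Haberman, 2005; Cui and Xu, 2026). In general semiparametric models, even positive information does not guarantee the parametric rate (Ritov and Bickel, 1990).

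We show that the question has a simple answer under the joint law used by San Martín et al. Suppose that the covariates are bounded and independent of the random effects. For smooth GLMMs with finitely many response patterns, and for the Poisson random intercept model with the usual normally centered priors, identification together with nonsingular information is necessary and sufficient for an efficient normal limit. We then make the condition explicit. The effect of a categorical characteristic of the subjects, such as the type of school, is estimated efficiently from a single count. In the binary Rasch model it cannot be estimated at the parametric rate from any fixed number of items.

These statements hold in prior probability. They cover far more models than the pointwise theorems for mixtures, but they say nothing about a single prescribed $G$.

Three classical ideas enter the proofs. Continuity of translations in $L^1$ is used as in Le Cam's almost everywhere convolution theorem (van der Vaart, 1998, Chapter 8). The discretized one-step estimator is also due to Le Cam. Estimating functions that are unbiased for every $G$ are familiar from convex models (Bickel, 1982) and functional differencing (Bonhomme, 2012). Second-order limits under the joint law have been studied for predictive distributions by Berti et al. (2018).

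Section 2 discusses efficiency in a Bayesian experiment and states a general criterion. Section 3 specifies the mixed models. Section 4 contains the main theorem, which Section 5 applies to particular models. Section 6 concludes. Complete proofs are in the Appendix.

## 2 The Efficiency Concept

Let $\omega$ be a parameter in a standard Borel space $\Omega$, with prior $\Pi$, and let $\beta=\beta(\omega)\in\mathbb R^d$. Given $\omega$, the observations $W_1,W_2,\dots$ are iid on a standard Borel space, with law $P_\omega$ and density $p_\omega$ relative to a $\sigma$-finite measure $\mu$. We write $\mathbb P$ and $\mathbb E$ for the joint law and its expectation, $E_\omega$ for the sampling expectation, and $\|\cdot\|_\omega$ for the norm of $L^2(P_\omega)$. Densities and scores are taken in jointly measurable versions. For an event $A\subset\Omega$, the phrase "$\xi_m\to0$ on $A$" means that $1_A\xi_m\to0$ in $\mathbb P$-probability.

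### 2.1 Identification

A function of $\omega$ is *b-identified* if it is almost surely a measurable function of $P_\omega$ (Florens et al., 1990). By the theorem of Doob (1949), it is then almost surely a function of the infinite sample. It is therefore a limit in $\mathbb P$-probability of functions of $W_{1:m}=(W_1,\dots,W_m)$.

Identification may hold on only part of the parameter space, so we put

$$D=\{\omega:\ \text{the conditional law of }\beta\text{ given }P_\omega\text{ is degenerate}\}.$$

Both $1_D$ and $1_D\beta$ are b-identified. The event $D$ contains almost every $\omega$ for which $P_{\omega^*}=P_\omega$ implies $\beta(\omega^*)=\beta(\omega)$. By martingale convergence, the posterior of $\beta$ converges weakly, almost surely, to the conditional law given $P_\omega$. Outside $D$ it is thus inconsistent.

### 2.2 Efficient Information

**Definition 1** *The experiment is* smooth *if, for each $l\ge1$, one can write $\omega=\Phi_l(\beta,u,\zeta)$ almost surely, with the three properties below. Here $u\in\mathbb R^{K_l}$ and $\zeta$ are functions of $\omega$, and $\Phi_l$ is an everywhere defined measurable map with $\beta(\Phi_l(b,u,\zeta))=b$.*

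*(i) Given $\zeta$, the vector $(\beta,u)$ has a Lebesgue density.*

*(ii) Almost surely, the map $(b,u)\mapsto p_{\Phi_l(b,u,\zeta)}^{1/2}\in L^2(\mu)$ is differentiable at the realized value of $(\beta,u)$.*

*(iii) Let $\tilde\ell_{l,\omega}$ be the score for $\beta$ minus its projection on the scores for $u$. Almost surely, $\tilde\ell_{l,\omega}$ converges in $L^2(P_\omega)$ to a limit $\tilde\ell_\omega$.*

We call $\tilde\ell_\omega$ the efficient score, and set

$$I_\omega=E_\omega[\tilde\ell_\omega\tilde\ell_\omega^{\,\prime}],\qquad \Delta_m=m^{-1/2}\sum_{i\le m}\tilde\ell_\omega(W_i).$$

**Definition 2** *Let $I_\omega$ be nonsingular on $A$. Estimators $\hat\beta_m$ are* efficient on $A$ *if $\sqrt m(\hat\beta_m-\beta)-I_\omega^{-1}\Delta_m\to0$ on $A$.*

### 2.3 A General Criterion

Doob's theorem says that the posterior is consistent whenever some estimator is. The next result is its analogue for efficiency.

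**Theorem 1** *Consider a smooth experiment.*

*(i) Suppose that $I_\omega$ is nonsingular on $A$, that $1_A$ and $1_AI_\omega$ are b-identified, and that $\hat\beta_m$ is efficient on $A$. Then*

$$\big\|\Pi\big(\sqrt m(\beta-\hat\beta_m)\in\cdot\mid W_{1:m}\big)-N(0,I_\omega^{-1})\big\|_{TV}\to0\quad\text{on }A.\tag{1}$$

*(ii) For $a\in\mathbb R^d$, let $S_a=\{\omega: a\notin\operatorname{range}I_\omega\}$. For all possibly randomized estimators $U_m$ and all $R<\infty$,*

$$\mathbb P\big(\omega\in S_a,\ \sqrt m\,|U_m-a'\beta|\le R\big)\to0.$$

*In particular, the posterior probability of the interval of radius $R/\sqrt m$ around the true $a'\beta$ tends to zero on $S_a$.*

The proof, given in Appendix A, has two ingredients.

(1) A shift of order $m^{-1/2}$ in $(\beta,u)$ changes the prior negligibly and multiplies the likelihood by a Gaussian factor.

(2) An efficient estimator expresses this factor through $\beta$ and the data alone. The posterior must then transform under translations as a normal law does.

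## 3 Bayesian Semiparametric Mixed Models

### 3.1 The General Class

Each subject contributes $W=(X,Y)$. The covariates $X$ have law $\nu$ and are independent of the random effect $\theta\in\mathbb R^q$, which has law $G$. The response pattern $Y$ lies in a countable set $\mathcal Y$, and

$$P(Y=y\mid X=x,\theta,\beta)=k_{\beta,\theta}(x,y),\qquad p_{\beta,G}=\int k_{\beta,\theta}\,G(d\theta).$$

The kernel is jointly measurable and continuous in $(\beta,\theta)$. Let $\mu$ be the product of $\nu$ and counting measure, and let $\mathcal H=L^2(\mu)$. Since $0\le k\le1$, Scheffé's lemma shows that $(\beta,\theta)\mapsto k_{\beta,\theta}\in\mathcal H$ is continuous. Also $\|f\|_\omega\le\|f\|_{\mathcal H}$. The posterior does not depend on $\nu$.

### 3.2 The Nonparametric Component

The parameter is $\omega=(\beta,G,\xi)$, where $\xi$ is a hyperparameter. We assume the following.

**H1.** Almost surely $G$ has full support. There are nested finite partitions $\mathcal P_l$ of $\mathbb R^q$ that generate the Borel sets. They may depend measurably on $\xi$, but their cardinalities do not. For each $l$, given $\xi$ and the conditional distributions $\{G(\cdot\mid B):B\in\mathcal P_l\}$, the vector $(\beta,(G(B))_{B\in\mathcal P_l})$ has a density on the product of $\mathbb R^d$ and the open simplex.

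Suppose that $\beta$ has an absolutely continuous prior, independent of $(G,\xi)$. Then H1 holds for DP and PT priors centered on a normal distribution, and for all their mixtures. Indeed, given $\xi$, the cell masses have a density and are independent of the conditional distributions within the cells.

### 3.3 The Parametric Component

For $h$ constant on the cells of $\mathcal P_l$, let $G^h(d\theta)\propto e^{h(\theta)}G(d\theta)$.

**H2.** Almost surely, for each $l$, the map $(b,h)\mapsto p_{b,G^h}^{1/2}\in\mathcal H$ is differentiable at $(\beta,0)$.

Write $\dot\ell_\omega$ for the score for $\beta$. The score in the direction $h$ is $E_\omega[h(\theta)\mid W]-\int h\,dG$.

Under H1 and H2 the experiment is smooth. Take for $u$ the log-ratios of the cell masses, and for $\zeta$ the conditioning variables in H1. Since the step functions are dense in $L^2(G)$, the efficient score is $\dot\ell_\omega$ minus its projection on

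$$\mathcal T_\omega=\text{closure in }L^2(P_\omega)\text{ of }\{E_\omega[h(\theta)\mid W]:h\in L^2(G)\}.$$

Thus $I_\omega$ is the usual semiparametric efficient information.

The last hypothesis concerns the functions that are unbiased for every value of the random effect,

$$N_\beta=\{f\in\mathcal H:\ \langle f,k_{\beta,\theta}\rangle_{\mathcal H}=0\text{ for all }\theta\}.$$

**H3.** Almost surely, the components of $\tilde\ell_\omega$ lie in the closure of $N_\beta$ in $L^2(P_\omega)$.

The spaces $N_\beta$ and $\mathcal T_\omega$ are orthogonal in $L^2(P_\omega)$. Under H3, therefore, $\tilde\ell_\omega$ is the projection of $\dot\ell_\omega$ on the closure of $N_\beta$. Writing $\partial_vp=(v'\dot\ell_\omega)p_\omega$, we obtain

$$v'I_\omega v=0\iff \partial_vp\text{ lies in the closed span in }\mathcal H\text{ of }\{k_{\beta,\theta}:\theta\in\mathbb R^q\}.\tag{2}$$

Hypotheses H2 and H3 are proved for every model of Section 5.

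## 4 Asymptotic Normality of the Fixed Effects

**Theorem 2** *Assume H1–H3, and let*

$$A=D\cap\{I_\omega\text{ is nonsingular}\}.$$

*(i) On $A$, the vector $\hat\beta_m$ of posterior medians is efficient, and (1) holds.*

*(ii) Where $I_\omega$ is singular, the posterior probability of the ball of radius $R/\sqrt m$ around the true $\beta$ tends to zero for every $R$.*

*(iii) Outside $D$, the posterior of $\beta$ converges to a nondegenerate law.*

The work lies in constructing an efficient estimator on $A$ (Appendix B). The difficulty is that nothing beyond measurability is known about the dependence of $N_\beta$ on $\beta$. The argument runs as follows.

(1) The efficient score is shown to be a function of $(\beta,P_\omega)$, even when $G$ is unidentified.

(2) Doob's theorem then selects, from a countable list, a nearly optimal estimating function and a neighborhood in which its expectation has a unique zero.

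(3) Lusin's theorem supplies the continuity needed for a one-step estimator.

**Corollary 1** *Assume H1–H3. Let $C_m$ be the equal-tailed credible interval of level $1-\alpha$ for $a'\beta$, where $a\neq0$. Its sampling coverage $P_\omega(a'\beta\in C_m)$ converges to $1-\alpha$ in $\Pi$-probability on $A$.*

Indeed, by Theorem 2 the endpoints are

$$a'\beta+m^{-1/2}\big\{a'I_\omega^{-1}\Delta_m\pm z_{1-\alpha/2}(a'I_\omega^{-1}a)^{1/2}+o_{\mathbb P}(1)\big\},$$

and the central limit theorem applies to $\Delta_m$ for almost every $\omega$. The prior average of the coverage is nominal automatically. The corollary says that the coverage is nearly nominal at each parameter value of $A$ outside a set of small prior probability.

## 5 Applications

Throughout this section, $A$ is the event defined in Theorem 2.

### 5.1 Models with Finitely Many Response Patterns

**Theorem 3** *Let $\mathcal Y$ be finite and let $X$ take values in a compact set. Let $k$ be positive, continuous in $(x,\beta,\theta)$, and continuously differentiable in $\beta$. Suppose that, for each compact set of values of $\beta$, $|\nabla_\beta k|$ is bounded by a function of $\theta$ that is almost surely $G$-integrable. Then H1 implies H2 and H3, so that Theorem 2 applies.*

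With the priors of Section 3.2, this covers binary, binomial, ordinal and nominal GLMMs with the usual links and any number of random effects. It also covers the two- and three-parameter item response models. The proof is in Appendix C.

### 5.2 The Rasch Poisson Count Model with Covariates

Let $n\ge1$ and $X=(x_1,\dots,x_n)$. Given $(X,\theta)$, the responses are independent, with

$$Y_j\sim\text{Poisson}\big(e^{\theta+\eta_j}\big),\qquad \eta_j=o_j+x_j'\beta,\tag{3}$$

where the $o_j$ are known constants.

**Theorem 4** *In model (3), let $X$ be bounded, and let $\beta$ have an absolutely continuous prior independent of $(G,\xi)$. Given $\xi$, let $G$ be either a DP with a normal base distribution, or a PT centered on a normal distribution with parameters $cl^2$ at level $l$. The hyperprior on the mean, the variance and the precision is arbitrary. Then H1–H3 hold. Moreover, $\Pi(A)=1$ if*

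$$\text{for no }v\ne0\text{ are }x_1'v,\dots,x_n'v\text{ all almost surely equal to one constant},\tag{4}$$

*and $\Pi(A)=0$ otherwise.*

The proof (Appendix D) uses binomial thinning to compare subjects who have different covariates.

### 5.3 The Binary Rasch Model with Covariates

Let $\Psi(x)=e^x/(1+e^x)$, and let the responses be conditionally independent, with

$$Y_j\sim\text{Bernoulli}\big(\Psi(\theta+\eta_j)\big),\qquad\eta_j=x_j'\beta.\tag{5}$$

Call $v\in\mathbb R^d$ *confounded at* $\beta$ if there is a measurable function $\psi$ such that

$$x_1'v=\dots=x_n'v=\psi(\eta_1)=\dots=\psi(\eta_n)\qquad\nu\text{-almost surely}.\tag{6}$$

**Theorem 5** *In model (5), let $X$ be bounded and assume H1. The following hold for almost every $\omega$.*

*(i) If no $v\neq0$ is confounded at $\beta$, then $\omega\in A$.*

*(ii) If $v$ is confounded at $\beta$, and the gaps $|\eta_j-\eta_{j^*}|$, $j\ne j^*$, are bounded away from zero, then $I_\omega v=0$.*

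Without covariates, $\eta_j=-b_j$ with $b_1=0$, and (i) gives $\Pi(A)=1$ for every $n\ge2$. A person-level covariate changes the answer.

**Corollary 2** *Assume H1. In model (5), let $n\ge2$ and $\eta_j=\gamma z-b_j$, where $z$ is a bounded scalar covariate, $b_1=0$ and $\beta=(b_2,\dots,b_n,\gamma)$. Up to a null set, $A$ is the event that the laws of $\gamma z-b_1,\dots,\gamma z-b_n$ are not pairwise singular. Outside $A$, no estimator of $\gamma$ attains the parametric rate, in the sense of Theorem 1(ii). In particular:*

*(i) If $z$ is discrete, then $\Pi(A)=0$.*

*(ii) If the law of $z$ is equivalent to Lebesgue measure on an interval of length $L$, then*

$$A=\Big\{|\gamma|L>\min_{j\ne j^*}|b_j-b_{j^*}|\Big\}.$$

In case (ii), the effect of the covariate is learned at the parametric rate exactly when it can bridge the gap between two difficulties.

### 5.4 The Normal Ogive Model

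In the last example there is no conditional likelihood to fall back on.

**Corollary 3** *Replace $\Psi$ in (5) by the standard normal distribution function, and assume H1. Let $X$ be bounded, and let $(x_1,x_2)$ have a density bounded away from zero on some open subset of $\mathbb R^{2d}$. Then $\Pi(A)=1$.*

Theorem 5 and Corollaries 2 and 3 are proved in Appendix E.

## 6 Concluding Remarks

Under the joint law, identification is all that consistency requires. For the mixed models considered here, one further condition, nonsingular information, is all that efficiency requires. On $A$, the limit is described by the efficient score and information alone. It has the same form for DP and PT priors, and it holds whether or not $G$ is identified.

The results have three limits. They do not give convergence at each fixed $(\beta,G)$, although they persist when the truth is drawn from any law absolutely continuous with respect to the prior. For unbounded responses, H3 has been verified only in the Poisson random intercept model. Finally, where $I_\omega$ is singular, we have not described the posterior of $a'\beta$ for $a$ in the range of $I_\omega$.

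# Appendix

## A Proof of Theorem 1

In this section $W$ stands for $W_{1:m}$, and $\Lambda_m(t)=\exp(-t'\Delta_m-t'I_\omega t/2)$.

### A.1 Step 1: a translation inequality

**Lemma 1** *Fix $t\in\mathbb R^d$, $R\ge1$ and an event $B\subset\Omega$. Uniformly over measurable $F$ with values in $[0,1]$,*

$$\mathbb E\big[1_BF(W,\beta)\min\{R,\Lambda_m(t)\}\big]\le\mathbb E\big[1_BF(W,\beta+t/\sqrt m)\big]+o(1).$$

*Proof.* Fix $\varepsilon>0$. For $l\ge1$ and $e\in\mathbb Q^{K_l}$, let $s_\omega$ be the score in the direction $(t,e)$ of the coordinates $(\beta,u)$. By Definition 1(iii), for almost every $\omega$ some pair $(l,e)$ satisfies

$$\|s_\omega-t'\tilde\ell_\omega\|_\omega+\tfrac12\big|\,\|s_\omega\|_\omega^2-t'I_\omega t\,\big|\le\varepsilon.\tag{7}$$

Up to a null set, partition $B$ into countably many events $B_i$, on each of which one fixed pair works.

Fix $i$, and put $\omega_m=\Phi_l(\beta-t/\sqrt m,\,u-e/\sqrt m,\,\zeta)$. The prior restricted to $B_i$ has an integrable density relative to the product of Lebesgue measure and the law of $\zeta$. Translation in $(\beta,u)$ is continuous in the corresponding $L^1$ space. A change of variables therefore gives, uniformly in $F$,

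$$\mathbb E[1_{B_i}F(W,\beta+t/\sqrt m)]=\int_{B_i}E_{\omega_m}[F(W,\beta(\omega))]\,\Pi(d\omega)+o(1).$$

Let $L_m=\prod_{j\le m}(p_{\omega_m}/p_\omega)(W_j)$. The integrand is at least $E_\omega[F(W,\beta)\min\{R,L_m\}]$. Differentiability in quadratic mean gives (van der Vaart, 1998, Theorem 7.2)

$$\log L_m=-m^{-1/2}\sum_{j\le m}s_\omega(W_j)-\tfrac12\|s_\omega\|_\omega^2+o_{P_\omega}(1).$$

The function $x\mapsto\min\{R,e^x\}$ is bounded and $R$-Lipschitz. By (7),

$$\limsup_mE_\omega\big|\min\{R,L_m\}-\min\{R,\Lambda_m(t)\}\big|\le R\varepsilon.$$

Hence the inequality holds for $B_i$ with an error whose upper limit is at most $R\varepsilon\,\Pi(B_i)$. This error never exceeds $R\,\Pi(B_i)$, so we may sum over $i$ and then let $\varepsilon\to0$. ∎

### A.2 Step 2: proof of (i)

By exhausting $A$, we may assume that the eigenvalues of $I_\omega$ lie in $[1/c,c]$ on $A$. Doob's theorem gives symmetric estimators $\hat I_m$, with eigenvalues in the same interval, such that $\hat I_m-I_\omega\to0$ on $A$. Let $\hat\varphi$ be the density of $N(0,\hat I_m^{-1})$, and let $Z=\sqrt m(\beta-\hat\beta_m)$.

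By efficiency, $Z$ is tight on $A$ and $\Delta_m+\hat I_mZ\to0$ on $A$. Consequently, for each $t$,

$$\Lambda_m(t)-\hat\varphi(Z-t)/\hat\varphi(Z)\to0\quad\text{on }A.\tag{8}$$

Let $F_m(W,z)$ be arbitrary measurable functions with values in $[0,1]$, and fix $r>0$. Apply Lemma 1, after dividing by a constant, to

$$F_m(W,z)\,\hat\varphi(z)\,1\{|z|\le r,\ |z-t|\le r\},\qquad z=\sqrt m(\beta-\hat\beta_m).$$

Take $R=e^{cr^2/2}$, which bounds $\hat\varphi(z-t)/\hat\varphi(z)$ for $|z|\le r$. Using (8) on the left and dropping the indicator on the right, we get

$$\mathbb E\big[1_AF_m(W,Z)\hat\varphi(Z-t)1\{|Z|\le r,|Z-t|\le r\}\big]\le\mathbb E\big[1_AF_m(W,Z+t)\hat\varphi(Z+t)\big]+o(1).$$

Both expectations are bounded uniformly in $t$ and $m$. Integrating over $|t|\le2r$ gives

$$\mathbb E\Big[1_AF_m(W,Z)1\{|Z|\le r\}\int_{|z|\le r}\hat\varphi\Big]\le\mathbb E\Big[1_A\int F_m(W,z)\hat\varphi(z)\,dz\Big]+o(1).$$

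Letting $r\to\infty$ and using tightness,

$$\limsup_m\mathbb E\Big[1_A\Big\{F_m(W,Z)-\int F_m(W,z)\hat\varphi(z)\,dz\Big\}\Big]\le0.$$

Since $A$ is b-identified, $\mathbb E|1_A-\Pi(A\mid W)|\to0$. We may thus replace $1_A$ by $\Pi(A\mid W)$ and condition on $W$. Let $Q_m$ be the posterior law of $Z$. Choose for $F_m(W,\cdot)$ the indicator of a jointly measurable Hahn set of $Q_m-N(0,\hat I_m^{-1})$. This yields

$$\mathbb E\big[\Pi(A\mid W)\,\|Q_m-N(0,\hat I_m^{-1})\|_{TV}\big]\to0.$$

Replacing $\Pi(A\mid W)$ by $1_A$, and $\hat I_m$ by $I_\omega$, proves (1). ∎

### A.3 Step 3: proof of (ii)

Let $F(W,b)$ be the conditional probability, given $W$, that $\sqrt m|U_m-a'b|\le R$. Fix an integer $N\ge1$.

For $\omega\in S_a$, the kernel of $I_\omega$ contains a vector not orthogonal to $a$. Hence some $t\in\mathbb Q^d$ satisfies $|a't|>2R$ and $t'I_\omega t\le N^{-4}$. Partition $S_a$ into countably many events $B$, on each of which one $t$ works.

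Since $|a't|>2R$, we have $\sum_{j=1}^NF(W,\beta+jt/\sqrt m)\le1$. For $\omega\in B$ and $j\le N$,

$$E_\omega\big[1-\min\{1,\Lambda_m(jt)\}\big]\le E_\omega|\log\Lambda_m(jt)|\le2/N.$$

Averaging Lemma 1 over the shifts $t,2t,\dots,Nt$ gives

$$\limsup_m\mathbb E[1_BF(W,\beta)]\le3\,\Pi(B)/N.$$

Sum over $B$ and let $N\to\infty$. For the last assertion, take for $U_m$ a draw from the posterior of $a'\beta$. ∎

## B Proof of Theorem 2

Part (iii) was noted in Section 2.1. Part (ii) follows from Theorem 1(ii), because the range of a singular matrix omits some coordinate vector. For (i), we verify the hypotheses of Theorem 1(i).

### B.1 Step 1: the efficient score is a function of $(\beta,P_\omega)$

Let $(e_r)$ be dense in $\mathcal H^d$, and let $f_r(b)$ be the componentwise projection in $\mathcal H$ of $e_r$ on $N_b$. The orthogonal complement of $N_b$ is the closed span of the $k_{b,\theta}$ with rational $\theta$. The Gram–Schmidt procedure therefore shows that $b\mapsto f_r(b)$ is measurable. Moreover $\|f_r(b)\|_{\mathcal H}\le\|e_r\|_{\mathcal H}$, and the $f_r(b)$ are dense in $N_b^d$.

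By H2 and the bound $p\le1$, the map $b\mapsto p_{b,G}\in\mathcal H$ is differentiable at $\beta$, with derivative $\dot\ell_\omega p_\omega$. Since $\int f_r(b)p_{b,G}\,d\mu=0$,

$$E_\omega f_r(b)=\int f_r(b)(p_{\beta,G}-p_{b,G})\,d\mu=-E_\omega[f_r(b)\dot\ell_\omega']\,(b-\beta)+o(|b-\beta|).\tag{9}$$

Put $J_r=E_\omega[f_r(\beta)\dot\ell_\omega']$. Since $\beta$ has a density, continuity of translations gives $f_r(\beta+\delta v)\to f_r(\beta)$ in $\Pi$-probability as $\delta\to0$, for each $v$. Hence

$$J_rv=-\lim_{\delta\to0}\delta^{-1}E_\omega f_r(\beta+\delta v)\qquad\text{in }\Pi\text{-probability}.$$

Thus $J_r$ is almost surely a measurable function of $(\beta,P_\omega)$.

By H3, $\tilde\ell_\omega$ is the projection of $\dot\ell_\omega$ on the closed span, in $L^2(P_\omega)$, of the components of the $f_r(\beta)$. This projection is determined by those functions, their Gram matrix and the $J_r$. So $\tilde\ell_\omega$ and $I_\omega$ are also functions of $(\beta,P_\omega)$. On $D$, $\beta$ is itself a function of $P_\omega$. It follows that $1_A$ and $1_AI_\omega$ are b-identified.

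### B.2 Step 2: selection of an estimating function

Fix $\varepsilon>0$. By Lusin's theorem, there is a compact $C\subset\mathbb R^d$ with $\Pi(\beta\notin C)<\varepsilon$ such that the restriction of every $f_r$ to $C$ is continuous. Consider $\omega\in A$ with $\beta\in C$.

Along a sequence of indices for which $f_r(\beta)\to\tilde\ell_\omega$ in $L^2(P_\omega)$, we have $J_r\to I_\omega$. Hence there is a first $r$ for which $J_r$ is invertible and

$$\|J_r^{-1}f_r(\beta)-I_\omega^{-1}\tilde\ell_\omega\|_\omega\le\varepsilon.\tag{10}$$

Write $f=f_r$ and $J=J_r$. By (9) and continuity on $C$,

$$E_\omega f(b)=-J(b-\beta)+o(|b-\beta|)\qquad(b\to\beta,\ b\in C).\tag{11}$$

In a fixed enumeration, there is thus a first pair $(U,\kappa)$, consisting of an open rational ball containing $\beta$ and a positive integer, such that

$$|E_\omega f(b)|\ge|b-\beta|/\kappa\qquad\text{for all }b\in C\cap U.\tag{12}$$

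This selection is measurable, since (12) can be checked on a countable dense subset of $C$.

By Step 1, $r$, $U$ and $J$ are b-identified on the b-identified event $A\cap\{\beta\in C\}$. Doob's theorem gives a consistent estimator of $J$, and estimators of $r$ and $U$ that are exactly correct with probability tending to one. Substituting them changes the estimator constructed below by $o_{\mathbb P}(m^{-1/2})$. We may therefore argue at a fixed $\omega$, treating $r$, $U$ and $J$ as known.

### B.3 Step 3: a preliminary estimator

Let $\mathcal G_m$ be a maximal $m^{-1/2}$-separated subset of $C$. Let $\tilde b_m$ minimize $|M_m(b)|$ over $\mathcal G_m\cap U$, where

$$M_m(b)=m^{-1/2}\sum_{i\le m}f(b)(W_i)\,1\{|f(b)(W_i)|\le\sqrt m\}.$$

Put $\sigma^2=\|e_r\|^2_{\mathcal H}$, so that $E_\omega|f(b)|^2\le\sigma^2$ for all $b$. Then

$$|E_\omega M_m(b)-\sqrt mE_\omega f(b)|\le\sigma^2.$$

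Bernstein's inequality gives, uniformly in $b$ and $m$,

$$P_\omega(|M_m(b)-E_\omega M_m(b)|>x)\le c_1e^{-c_2x}.$$

For large $m$, some point of $\mathcal G_m\cap U$ lies within $m^{-1/2}$ of $\beta$. By (11), $M_m$ is $O_{P_\omega}(1)$ at that point.

On the other hand, at most $c_3(j+1)^d$ points of $\mathcal G_m\cap U$ satisfy $j\le\sqrt m|b-\beta|<j+1$. By (12), for large $j$ each of them has $|M_m(b)|\ge j/(2\kappa)$, except with probability at most $c_1e^{-c_4j}$. These bounds are summable in $j$. Hence $\sqrt m(\tilde b_m-\beta)=O_{P_\omega}(1)$.

### B.4 Step 4: an efficient estimator

Define

$$T_m=\tilde b_m+J^{-1}m^{-1}\sum_{i\le m}f(\tilde b_m)(W_i).$$

Let $b_m\in C$ be nonrandom, with $b_m-\beta=O(m^{-1/2})$. Then $\|f(b_m)-f(\beta)\|_\omega\to0$, so Chebyshev's inequality and (11) give

$$m^{-1/2}\sum_if(b_m)(W_i)=m^{-1/2}\sum_if(\beta)(W_i)-J\sqrt m(b_m-\beta)+o_{P_\omega}(1).$$

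A ball of radius $R/\sqrt m$ contains a bounded number of points of $\mathcal G_m$. The expansion therefore also holds at $\tilde b_m$, and

$$\sqrt m(T_m-\beta)=m^{-1/2}\sum_iJ^{-1}f(\beta)(W_i)+o_{P_\omega}(1).$$

By (10), Chebyshev's inequality and the choice of $C$,

$$\limsup_m\mathbb P\big(\omega\in A,\ |\sqrt m(T_m-\beta)-I_\omega^{-1}\Delta_m|>2\sqrt\varepsilon\big)\le2\varepsilon.$$

Letting $\varepsilon$ decrease to zero slowly enough with $m$ produces estimators that are efficient on $A$. Theorem 1 gives (1) with this centering. It follows from (1) that the posterior medians differ from the centering by $o_{\mathbb P}(m^{-1/2})$ on $A$, so they may replace it. ∎

## C Proof of Theorem 3

By positivity, continuity and compactness, $p_{b,G^h}(x,y)$ is bounded away from zero, uniformly in $(x,y)$ and in $(b,h)$ near $(\beta,0)$. It is continuously differentiable in $(b,h)$, with uniformly bounded derivative there. As $\mu$ is finite, dominated convergence gives H2.

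The lower bound also shows that $L^2(P_\omega)=\mathcal H$, with equivalent norms. Since $\tilde\ell_\omega\perp\mathcal T_\omega$,

$$\int h(\theta)\langle\tilde\ell_\omega,k_{\beta,\theta}\rangle_{\mathcal H}\,G(d\theta)=0\qquad\text{for all }h\in L^2(G).$$

The bounded continuous function $\theta\mapsto\langle\tilde\ell_\omega,k_{\beta,\theta}\rangle_{\mathcal H}$ therefore vanishes $G$-almost everywhere. As $G$ has full support, it vanishes everywhere. So the components of $\tilde\ell_\omega$ belong to $N_\beta$, which gives H3. ∎

## D Proof of Theorem 4

Put $\lambda=e^\theta$, $S=\sum_jY_j$ and $\tau=\sum_je^{\eta_j}$. For fixed $\beta$, the law $\nu_\tau$ of $\tau$ has compact support in $(0,\infty)$. Write $\mathrm{Po}(s\mid\lambda)$ for the Poisson probabilities, and

$$\pi_t(s)=\int\mathrm{Po}(s\mid t\lambda)\,dG.$$

Below, $t$ ranges over an arbitrary compact subinterval of $(0,\infty)$. Constants may depend on this interval and on $\omega$.

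### D.1 Step 1: H1 and H2

H1 was checked in Section 3.2. Given $\xi$, the mean of $G$ is a normal law $G_0$, so $\int\lambda\,dG<\infty$ almost surely.

The joint density of $(\theta,W)$ relative to $G\otimes\mu$ is positive and continuously differentiable in $(b,h)$, with a finite and continuous information matrix. It is therefore differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). This property passes to the law of $W$, with scores given by conditional expectation (Le Cam and Yang, 1988). Thus H2 holds, and

$$v'\dot\ell_\omega=\sum_j(x_j'v)\big(Y_j-e^{\eta_j}E_\omega[\lambda\mid S,\tau]\big).\tag{13}$$

### D.2 Step 2: a tail comparison

We show that almost surely there is a constant $C$ with

$$\pi_t(s)\le C\pi_{t^*}(s)\qquad\text{for all }s\text{ and all }t\le t^*.\tag{14}$$

We argue conditionally on $\xi$.

*Dirichlet process.* In the stick-breaking representation, the $i$th weight decays exponentially in $i$. The atoms satisfy $\lambda_i^2=o(i)$, because $\int\lambda^2dG_0<\infty$. Hence $\int e^{a\lambda^2}dG<\infty$ for every $a$, and so $(\int\lambda^{2s}dG)^{1/s}=o(s)$.

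The sequence $g_s=\int\lambda^se^{-t\lambda}dG$ is log-convex. It is bounded below uniformly in $s$ and $t$, because $G(1\le\lambda\le2)>0$. Therefore, uniformly in $t$,

$$g_{s+1}/g_s\le(g_{2s}/g_s)^{1/s}=o(s).$$

It follows that $\partial_t\log\pi_t(s)=s/t-g_{s+1}/g_s$ is bounded below uniformly in $(s,t)$. This gives (14).

*Polya tree.* Let $\pi_t^0$ be the mixture corresponding to $G_0$, and let $\varphi_0$ be the density of $G_0$. Then

$$\pi^0_t(s)=\int\mathrm{Po}(s\mid e^\theta)\varphi_0(\theta-\log t)\,d\theta.$$

For $t\le t^*$, the ratio $\varphi_0(\theta-\log t)/\varphi_0(\theta-\log t^*)$ is uniformly bounded on $\theta\ge0$. The part $\theta<0$ of the integral is at most $1/s!$, while the part $0\le\theta\le1$ is at least a constant times $1/s!$. So $\pi^0$ satisfies (14). It remains to bound $\pi_t(s)/\pi_t^0(s)$ above and away from zero.

Let $R_L$ be the rightmost cell at level $L$. Divide $R_L\setminus R_{L+1}$ into the cells $B$ of level $L+1+\lceil L^{3/5}\rceil$. On this set, $\theta=O(\sqrt L)$ and $\varphi_0$ is at least a constant times $2^{-L}$. For large $L$, the length of each $B$ is therefore at most $e^{-2\sup B}$.

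The ratio $G(B)/G_0(B)$ is a product of factors $2V$, one for each level $l$, with $V\sim\text{Beta}(cl^2,cl^2)$. The first $L$ factors lie on the rightmost branch. They are independent and positive, with mean one and summable variances, so their product converges almost surely to a positive finite limit.

For the remaining factors we use the bound

$$P(|2V-1|>x)\le2e^{-cl^2x^2}$$

(Marchal and Arbel, 2017). For a given $L$, there are $O(2^{L^{3/5}})$ such factors in all. By the Borel–Cantelli lemma, for large $L$ they all lie within $L^{-2/3}$ of one. Each cell involves at most $L^{3/5}+2$ of them, so their product tends to one uniformly. Thus $G(B)/G_0(B)$ is bounded above and away from zero over all these cells.

Let $s$ be large. On a cell $B$ that meets $\{\theta\ge\frac12\log s\}$,

$$|\partial_\theta\log\mathrm{Po}(s\mid te^\theta)|=|s-te^\theta|=O(e^{2\sup B}).$$

The kernel therefore varies by a bounded factor on $B$, and these cells make comparable contributions to $\pi_t(s)$ and $\pi^0_t(s)$. The rest of the line contributes at most $(t\sqrt s)^s/s!$ to either. This is negligible, since integration over $|\theta-\log(s/t)|\le s^{-1/2}$ gives $\pi_t^0(s)\ge\exp(-O(\log^2s))$. For bounded $s$, the comparison follows from positivity and continuity. This proves (14).

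### D.3 Step 3: functions orthogonal to $N_\beta$

Let $g\in L^2(P_\omega)$ be orthogonal to $N_\beta$.

The law of $W$ given $(S,\tau)$ does not depend on $\theta$. If $f$ is bounded and vanishes for large $S$, it follows that $f-E[f\mid S,\tau]\in N_\beta$. Such $f$ are dense in $L^2(P_\omega)$, so $g=g(S,\tau)$.

Put $q_t(s)=g(s,t)\pi_t(s)$ and $\|q\|_t^2=\sum_sq(s)^2/\pi_t(s)$. Then $\|g\|_\omega^2=\int\|q_t\|_t^2\,\nu_\tau(dt)$. For $0<\rho\le1$, let $\Gamma_\rho$ denote binomial thinning:

$$(\Gamma_\rho q)(s)=\sum_{i\ge s}q(i)\,\mathrm{Bin}(s\mid i,\rho).$$

We have $\Gamma_\rho\Gamma_{\rho^*}=\Gamma_{\rho\rho^*}$ and $\Gamma_\rho\mathrm{Po}(\cdot\mid\lambda)=\mathrm{Po}(\cdot\mid\rho\lambda)$.

Fix $s$ and a bounded measurable $\chi(t,t^*)$ supported on $\{t<t^*\}$. Consider the function

$$1\{S=s\}\int\chi(\tau,t^*)\,\nu_\tau(dt^*)-\int\chi(t,\tau)\,\mathrm{Bin}(s\mid S,t/\tau)\,\nu_\tau(dt).$$

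It has mean zero given each $\theta$. It decays geometrically in $S$, so it belongs to $\mathcal H$, and hence to $N_\beta$. Its orthogonality to $g$, for all $s$ and $\chi$, gives

$$q_t=\Gamma_{t/t^*}q_{t^*}\qquad\text{for }\nu_\tau\otimes\nu_\tau\text{-almost all }t<t^*.\tag{15}$$

### D.4 Step 4: H3

Since $\tilde\ell_\omega\perp\mathcal T_\omega$, it suffices to show that every $g$ as in Step 3 belongs to $\mathcal T_\omega$.

First, $\pi_t(s)$ is at least a constant times $t^s/s!$, because $G(1\le\lambda\le2)>0$. By dominated convergence,

$$\theta\mapsto k_{\beta,\theta}/p_\omega=\mathrm{Po}(S\mid\tau e^\theta)/\pi_\tau(S)$$

is continuous into $L^2(P_\omega)$. Its averages with respect to $G$ over small intervals belong to $\mathcal T_\omega$. Since $G$ has full support, $k_{\beta,\theta}/p_\omega\in\mathcal T_\omega$ for every $\theta$.

Next, $\Gamma_\rho\pi_t=\pi_{\rho t}$, so the Cauchy–Schwarz inequality gives $\|\Gamma_\rho q\|_{\rho t}\le\|q\|_t$. By (14), the operators $\Gamma_\rho$, $\frac12\le\rho\le1$, are uniformly bounded for $\|\cdot\|_t$. As $\rho\uparrow1$ they converge to the identity on finitely supported sequences, hence on all sequences of finite norm. By dominated convergence,

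$$g_\rho(s,t):=(\Gamma_\rho q_t)(s)/\pi_t(s)\longrightarrow g\quad\text{in }L^2(P_\omega).$$

Finally, fix $\rho\in[\frac12,1)$. By Fubini's theorem, we can choose $t_0>\rho\,\operatorname{ess\,sup}\tau$ such that $\|q_{t_0}\|_{t_0}<\infty$ and (15) holds between $t_0$ and almost every $t$, in whichever order applies. In either order, it gives $\Gamma_\rho q_t=\Gamma_{\rho t/t_0}q_{t_0}$. Thus $g_\rho$ is the image of $q_{t_0}$ under the linear map

$$q\longmapsto(\Gamma_{\rho\tau/t_0}q)(S)/\pi_\tau(S).$$

By the contraction property and (14), this map is bounded from $\|\cdot\|_{t_0}$ to $L^2(P_\omega)$. It sends $\mathrm{Po}(\cdot\mid t_0\lambda)$ to $k_{\beta,\log(\rho\lambda)}/p_\omega\in\mathcal T_\omega$.

The Poisson laws span a dense subspace for $\|\cdot\|_{t_0}$. Indeed, a sequence $q$ orthogonal to all of them satisfies $\sum_s\{q(s)/\pi_{t_0}(s)\}\lambda^s/s!=0$ for all $\lambda>0$, and so vanishes. Hence $g_\rho\in\mathcal T_\omega$, and therefore $g\in\mathcal T_\omega$.

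### D.5 Step 5: the rank condition

Assume (4), and suppose that $P_{\beta,G}=P_{\beta^*,G^*}$. A mixed Poisson law determines its mixing law, through the Laplace transform. So for almost every $X$ and every $j$, $G^*$ is the translate of $G$ by $x_j'(\beta-\beta^*)$. No probability measure is invariant under a nonzero translation, so these numbers all equal one constant. Hence $\beta=\beta^*$, and $\Pi(D)=1$.

Now suppose that $v'I_\omega v=0$. Then $g=v'\dot\ell_\omega$ lies in $\mathcal T_\omega$, so Step 3 applies to it. Compare (13) across the patterns with $S=1$. Since $g$ is a function of $(S,\tau)$, the $x_j'v$ have a common value. Evaluating at $S=0$ shows that this value is a function $\psi(\tau)$. Therefore $q_t=\psi(t)\,t\,\partial_t\pi_t$.

The identity $\Gamma_\rho\pi_t=\pi_{\rho t}$ may be differentiated in $\ell^1$, since $\int\lambda\,dG<\infty$. This shows that the family $t\,\partial_t\pi_t$ itself satisfies (15). As $\partial_t\pi_t(0)\neq0$, relation (15) for $q_t$ forces $\psi$ to be almost surely constant. By (4), $v=0$. Thus $\Pi(A)=1$.

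If (4) fails for some $v\neq0$, then $p_{\beta+\delta v,G}=p_{\beta,G_\delta}$ for a translate $G_\delta$ of $G$. By (2), $I_\omega v=0$, so $\Pi(A)=0$. ∎

## E Proofs for Binary Responses

Theorem 3 applies to these models, so criterion (2) is available.

### E.1 Proof of Theorem 5

Put $M_G(\eta)=\int\Psi(\theta+\eta)\,dG$. This function maps $\mathbb R$ onto $(0,1)$ and has positive derivative $\dot M_G$. Let $y^{(j)}$ be the pattern in which only item $j$ is correct. For every $\theta$:

(a) $e^{-\eta_j}k_{\beta,\theta}(x,y^{(j)})$ does not depend on $j$.

(b) $\sum_yy_jk_{\beta,\theta}(x,y)$ is a function of $\eta_j$, the same function for all $j$.

Each of these properties defines a closed linear subspace of $\mathcal H$.

*Part (i).* If $v'I_\omega v=0$, then $\partial_vp$ has both properties, by (2). Write $p_\omega(x,y^{(j)})=e^{\eta_j}p_*(x)$. Then

$$e^{-\eta_j}\partial_vp(x,y^{(j)})=(x_j'v)p_*+\partial_vp_*,$$

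so (a) forces the $x_j'v$ to coincide. Property (b) says that $(x_j'v)\dot M_G(\eta_j)$ is a common function of $\eta_j$. Hence $v$ is confounded, and $v=0$.

Next, suppose that $P_{\beta+v,G^*}=P_{\beta,G}$. The ratios of the probabilities of the patterns $y^{(j)}$ show that the $x_j'v$ coincide. The marginal probabilities give

$$x_j'v=M_{G^*}^{-1}(M_G(\eta_j))-\eta_j.$$

Again $v$ is confounded, so $v=0$. Hence $\omega\in A$.

*Part (ii).* We may take $\psi$ in (6) to be bounded. Let $f\in N_\beta$. Partial fractions in $e^\theta$ give

$$\sum_yf(x,y)k_{\beta,\theta}(x,y)=a_0(x)+\sum_ja_j(x)\Psi(\theta+\eta_j).$$

The coefficients are $\nu$-integrable, because the $\eta_j$ are bounded and uniformly separated. Define the finite signed measure $\sigma=\int\sum_ja_j(x)\delta_{\eta_j}\,\nu(dx)$.

Since $f\in N_\beta$, the function $\theta\mapsto\int\Psi(\theta+\eta)\,\sigma(d\eta)$ is constant. The Fourier transform of the logistic density has no zeros, so $\sigma=0$. By (6), moving $\beta$ in the direction $v$ moves all the $\eta_j$ of a subject at the common speed $\psi(\eta_j)$. Therefore

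$$\langle f,\partial_vp\rangle_{\mathcal H}=\int\psi(\eta)\dot M_G(\eta)\,\sigma(d\eta)=0.$$

By (2), $I_\omega v=0$. ∎

### E.2 Proof of Corollary 2

Almost surely $\gamma\ne0$ and the $b_j$ are distinct, so the gap condition of Theorem 5(ii) holds. Since $b_1=0$, a confounded vector must be a multiple of the coordinate vector of $\gamma$. That vector is confounded if and only if some $\psi$ satisfies $z=\psi(\gamma z-b_j)$ almost surely for all $j$.

If such a $\psi$ exists, the disjoint sets $\{\eta:\gamma\psi(\eta)-\eta=b_j\}$ carry the laws of the $\gamma z-b_j$. Conversely, given disjoint carriers, put $\psi(\eta)=(\eta+b_j)/\gamma$ on the $j$th. Theorems 5 and 1(ii) now give the first two assertions.

If $z$ is discrete, two of the laws overlap only when $(b_j-b_{j^*})/\gamma$ belongs to a fixed countable set. This is a null event, which proves (i). In case (ii), the laws are equivalent to Lebesgue measure on translates of an interval of length $|\gamma|L$, and the criterion follows. ∎

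### E.3 Proof of Corollary 3

Almost surely $\beta\ne0$. Let $M(\eta_1,\eta_2)$ be the probability that $Y_1=Y_2=1$ given $X$, and put $\delta=\eta_1-\eta_2$ and $s=\eta_1+\eta_2$. The function $M$ is smooth, with $\partial_1M>0$. Multiplying two normal densities gives

$$\partial_1\partial_2M=e^{-\delta^2/4}g(s)\qquad\text{for some smooth }g>0.\tag{16}$$

We work on an open set where the density of $(x_1,x_2)$ is bounded away from zero.

Suppose that $P_{\beta^*,G^*}=P_{\beta,G}$. Taking gradients in $x_1$ gives $\beta^*=c\beta$ with $c>0$. Then (16) gives $e^{-\delta^2/4}g(s)=c^2e^{-c^2\delta^2/4}g^*(cs)$ on an open set, so $c=1$. Thus $\Pi(D)=1$.

Suppose that $v'I_\omega v=0$. By (2), the function

$$Q=(x_1'v)\partial_1M+(x_2'v)\partial_2M$$

is a local $L^2$ limit of linear combinations of the functions $M$ that correspond to degenerate $G$. Each of these is constant when $x_1$ moves orthogonally to $\beta$. Each also satisfies

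$$(\partial_1-\partial_2)\big(e^{\delta^2/4}\partial_1\partial_2M\big)=0,$$

where $\partial_j$ is read as $|\beta|^{-2}\beta'\nabla_{x_j}$. Both properties pass to $Q$ in the sense of distributions.

The first property gives $v=c\beta$ for some real $c$. Then (16) yields

$$e^{\delta^2/4}\partial_1\partial_2Q=c\Big\{2g(s)+s\frac{dg}{ds}(s)-\frac{\delta^2}{2}g(s)\Big\}.$$

By the second property, this does not depend on $\delta$. Hence $c=0$, and $I_\omega$ is nonsingular. ∎
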